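# Clustered Null Vectors of the Delsarte-Goethals Frame: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Delsarte-Goethals frame (DGF) is a deterministic compressive sensing matrix formed by concatenating orthogonal bases. Duarte, Jafarpour, and Calderbank gave sufficient conditions for the sum or difference of two Haar wavelets of the same scale to lie in its null space. In this paper we derive their theorem by making two substitutions in a single character sum. As in their work, the columns are taken in the standard order and the number of bases is a power of two. The argument uses no lemma on dyadic column sums and no rank property of the Delsarte-Goethals set. It also gives a condition that is necessary as well as sufficient. As an application, we count the null vectors of this form at each scale, and we show that the results carry over to the two real-valued versions of the frame.

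## I. Introduction

Compressive sensing (CS) [2, 3] seeks to recover a sparse vector $f\in\mathbb{R}^{\mathcal C}$ from $N\ll\mathcal C$ linear measurements $y=\Phi f$. Sparse vectors in the null space $\mathcal N(\Phi)$ obstruct this goal: if $f_1-f_2\in\mathcal N(\Phi)$, then no algorithm can distinguish $f_1$ from $f_2$.

The Delsarte-Goethals frame (DGF) [4] is a deterministic choice of $\Phi$ with recovery guarantees for most sufficiently sparse vectors [4, 5]. Ni et al. [6] found that it performs less well on the wavelet coefficients of images, whose large entries are clustered. Duarte, Jafarpour, and Calderbank [1] traced this behavior to the null space. Their main result, [1, Theorem 1], lists three conditions under which two Haar wavelets of the same scale combine into a null vector.

The proof in [1] splits each wavelet into its positive and negative halves. Two lemmas evaluate the sum of the DGF columns over a dyadic interval. Four such sums, taken at the next finer scale, are then recombined bit by bit, and a closing case analysis invokes the ranks of the Delsarte-Goethals matrices.

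In this paper, we leave the wavelet whole. On its support, a Haar wavelet is a multiple of a character of a binary vector space. On a dyadic interval inside one basis, so is each row of the DGF. Orthogonality of characters therefore evaluates the measurements in one line, and the same line handles wavelets that extend over several bases. We obtain all three cases of [1, Theorem 1], for both signs, together with a converse. For a single Walsh-Hadamard basis this calculation is classical (see Section II-C). Our contribution is to show that the entire theorem reduces to it.

Section II fixes notation and reviews related work. Section III states the theorem, Section IV applies it to count null vectors, and Section V concludes. The proof is in Appendix A, and Appendix B treats real-valued frames.

## II. Background and Related Work

### A. The Delsarte-Goethals Frame

Let $m\ge1$ and $N=2^m$, let $R$ be a power of two, and put $\mathcal C=RN$. Binary vectors are rows, and we identify them with integers by reading the most significant bit first. Given a binary symmetric $m\times m$ matrix $P$, let $\Gamma_P$ be the $N\times N$ matrix whose entry in row $x\in\mathbb F_2^m$ and column $b\in\mathbb F_2^m$ is

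$$\Phi_{P,b}(x)=i^{\,xPx^\top+2bx^\top}.$$

As in [1], bits in the exponent are treated as the integers $0$ and $1$, and the arithmetic is modulo 4. We consider the frame

$$\Phi=[\Gamma_{P_0}\ \Gamma_{P_1}\ \cdots\ \Gamma_{P_{R-1}}],$$

in which column number $pN+b$ is $\Phi_{P_p,b}$.

This frame is the $DGF(m,r)$ when the $P_p$ are distinct members of the Delsarte-Goethals set $DG(m,r)$. That set consists of $2^{m(r+1)}$ binary symmetric matrices whose pairwise differences have rank at least $m-2r$ over $\mathbb F_2$. Our proofs allow any list of binary symmetric matrices.

### B. The Haar Wavelet Basis

Fix a scale $0\le s<\log_2\mathcal C$, and put $\ell=\log_2\mathcal C-s\ge1$. For an offset $0\le j<2^s$, the Haar wavelet $\psi_{s,j}\in\mathbb R^{\mathcal C}$ is supported on the $2^\ell$ consecutive indices starting at $2^\ell j$. It equals $2^{-\ell/2}$ on the first half of these indices and $-2^{-\ell/2}$ on the second half. With $e=10\ldots0\in\mathbb F_2^\ell$, this definition reads

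$$\psi_{s,j}(2^\ell j+t)=2^{-\ell/2}(-1)^{te^\top},\qquad t\in\mathbb F_2^\ell. \tag{1}$$

We call the scale *coarse* if $s<\log_2R$, that is, if $\ell>m$. Otherwise we call it *fine*.

At a fine scale, put $k=m-\ell=s-\log_2R$ and write $j=2^kp+a$ with $0\le a<2^k$. Then $2^\ell j+t=pN+2^\ell a+t$, so this index selects the column $\Phi_{P_p,(a,t)}$, where $(a,t)$ denotes concatenation. Following [1], we write $P_{s,j}=P_p$ and call $a_{s,j}=a\in\mathbb F_2^k$ the *header*. For $k=0$ the header is empty.

### C. Haar Wavelets and the Walsh-Hadamard Transform

Relations between the Haar and Walsh-Hadamard transforms were studied by Fino [7] and by Falkowski and Rahardja [8]. In a suitable ordering, the change of basis between them is block diagonal, with one Hadamard block per scale; see also [9, 10]. Episkoposian [11, Proposition 13.1] computes its entries directly, by writing a Haar function as a Rademacher function restricted to an interval and averaging over the free digits. Thompson and Calderbank [12] use the block-diagonal form to show that Kerdock matrices give multiscale measurements, each of which involves a single Haar scale.

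These works are the closest to ours in method. For $P=0$, formula (4) below is the classical Haar-Walsh formula, and we claim no novelty for it or for the description (1). We do not assume any of these results. The character sum (3) gives the formula directly in the column order of the DGF, and it covers the coarse scales as well. We are not aware of an earlier proof of [1, Theorem 1] other than the original one.

## III. Haar Wavelet Pairs in the Null Space of the DGF

We treat both signs at once by writing a combination of two wavelets as $\psi_{s,j_1}-(-1)^\sigma\psi_{s,j_2}$. Thus $\sigma=0$ gives the difference and $\sigma=1$ gives the sum. The following theorem is proven in Appendix A.

**Theorem 1.** *Let $\Phi$ be a frame as in Section II-A, for instance the $DGF(m,r)$. Let $0\le s<\log_2\mathcal C$, let $0\le j_1,j_2<2^s$ be distinct, and let $\sigma\in\{0,1\}$.*

*(i) If $s<\log_2R$, then every $\psi_{s,j}$ lies in $\mathcal N(\Phi)$, and hence so does $\psi_{s,j_1}-(-1)^\sigma\psi_{s,j_2}$.*

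*(ii) If $s\ge\log_2R$, then $\psi_{s,j_1}-(-1)^\sigma\psi_{s,j_2}\in\mathcal N(\Phi)$ if and only if*

$$x(P_{s,j_1}-P_{s,j_2})x^\top\equiv2(a_{s,j_2}-a_{s,j_1})u^\top+2\sigma\pmod 4 \tag{2}$$

*for every $x=(u,e)$ with $u\in\mathbb F_2^k$.*

In words, a coarse wavelet is invisible to the frame. Two fine wavelets cancel exactly when their phases are matched on the rows whose last $\ell$ bits are $10\ldots0$.

Theorem 1 contains all of [1, Theorem 1], where $u$ is denoted $x_{h,s-\log_2R}$ and the last $\ell$ bits of $x$ are denoted $x_{f,\log_2\mathcal C-s}$:

- The first case there is part (i).
- The second case is the "if" direction of (ii), restricted to $a_{s,j_1}=a_{s,j_2}$ and $\log_2R\le s\le\log_2R+2r$.
- The third case is the "if" direction of (ii), restricted to $s\ge\log_2R+2r$.

The version for sums, in which 2 is added to the congruences, is the choice $\sigma=1$. The threshold $\log_2R+2r$ plays no role in our statement or proof.

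## IV. Application: Counting Clustered Null Vectors

Since (2) is an exact criterion, it can be used to count null vectors. Nothing in this section is needed for the proof of Theorem 1.

At a fine scale we have $k+1\le m$. Write the leading $(k+1)\times(k+1)$ block of a binary symmetric matrix $P$ as

$$\begin{bmatrix}A(P)&c(P)^\top\\ c(P)&\delta(P)\end{bmatrix},$$

where $A(P)$ is $k\times k$ and $\delta(P)$ is a single bit. Let $T_k$ be the number of pairs $p<p'$ with $A(P_p)=A(P_{p'})$ and $\delta(P_p)=\delta(P_{p'})$.

**Corollary 2.** *In the setting of Theorem 1, let $s\ge\log_2R$. The sum $\psi_{s,j_1}+\psi_{s,j_2}$ is never in $\mathcal N(\Phi)$. The difference $\psi_{s,j_1}-\psi_{s,j_2}$ is in $\mathcal N(\Phi)$ if and only if the triple*

$$\big(A(P_{s,j}),\ \ \delta(P_{s,j}),\ \ a_{s,j}+c(P_{s,j})\bmod 2\big)$$

*is the same for $j=j_1$ and $j=j_2$. Exactly $2^kT_k$ unordered pairs $\{j_1,j_2\}$ have this property.*

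*Proof.* For $x=(u,e)$, define

$$q_j(u)=xP_{s,j}x^\top+2a_{s,j}u^\top=uAu^\top+2(a+c)u^\top+\delta \pmod 4,$$

where $a=a_{s,j}$ and $A,c,\delta$ are taken from $P_{s,j}$. Condition (2) says that $q_{j_1}\equiv q_{j_2}+2\sigma$. Since $q_j(0)=\delta\in\{0,1\}$, this is impossible for $\sigma=1$.

The triple clearly determines $q_j$. Conversely, $q_j(0)=\delta$, and for distinct unit vectors $\varepsilon_\alpha,\varepsilon_\beta\in\mathbb F_2^k$ we have, modulo 4,

$$q_j(\varepsilon_\alpha)-q_j(0)\equiv A_{\alpha\alpha}+2(a+c)_\alpha,$$

$$q_j(\varepsilon_\alpha+\varepsilon_\beta)-q_j(\varepsilon_\alpha)-q_j(\varepsilon_\beta)+q_j(0)\equiv2A_{\alpha\beta}.$$

Hence $q_j$ determines the triple, which proves the criterion.

Two distinct wavelets in the same basis have the same $c$ and different headers, so their triples differ. If two bases agree in $A$ and $\delta$, then each of the $2^k$ headers in the first has exactly one partner in the second. This gives the count. □

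The null vectors counted here have $K=2^{1-k}N$ nonzero entries. The conditions defining $T_{k+1}$ include those defining $T_k$. Halving $K$ therefore at most doubles the count, and it doubles the count exactly when $T_{k+1}=T_k$. This accounts for the doubling pattern, and its eventual breakdown, observed in [1, Section V-A].

As a consistency check, suppose that $R=128$ matrices with zero diagonal are spread evenly over the $M=2^{k(k-1)/2}$ possible blocks $A$. The count is then $2^kM\binom{128/M}{2}$. For $k=0,\ldots,4$ this equals $8128$, $16256$, $16128$, $7680$, and $1024$, which are the entries in the last row of [1, Table I].

We note one discrepancy. The proof in [1] remarks that wavelets with equal headers can cancel only if $s\le\log_2R+2r$. This remark is not part of the theorem, and it fails in general. Take all 32 matrices of $DG(5,0)$. There are only 8 binary symmetric $2\times2$ matrices, so two of the 32 have the same leading $2\times2$ block. Corollary 2 then gives a null difference with equal headers at $s=\log_2R+1$.

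## V. Conclusions and Further Work

We have shown that the null space theorem of [1] follows from one character sum, which also gives a converse for pairs of Haar wavelets of the same scale. Whether such a pair cancels at a fine scale depends only on the headers and on a leading block of each of the two matrices. The rank properties of $DG(m,r)$ matter only through their effect on how often these blocks coincide.

Our results do not describe all sparse vectors in $\mathcal N(\Phi)$. It would also be useful to know which subsets of $DG(m,r)$ of a given size minimize the counts $T_k$.

## Appendix A: Proof of Theorem 1

Let $1\le d\le m$, and split a row index as $x=(u,v)$ with $v\in\mathbb F_2^d$. For any $P$, any $a\in\mathbb F_2^{m-d}$, and any $w\in\mathbb F_2^d$,

$$\sum_{t\in\mathbb F_2^d}(-1)^{tw^\top}\Phi_{P,(a,t)}(x)=i^{\,xPx^\top+2au^\top}\sum_{t\in\mathbb F_2^d}(-1)^{t(v+w)^\top}=\begin{cases}2^d\,i^{\,xPx^\top+2au^\top}&v=w,\\0&v\ne w,\end{cases} \tag{3}$$

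because the second sum factors as $\prod_{\alpha=1}^d\big(1+(-1)^{v_\alpha+w_\alpha}\big)$.

*(i)* Take $d=m$ and $w=0$ in (3). The columns of $\Gamma_P$ add up to $(N,0,\ldots,0)^\top$, whatever $P$ is. At a coarse scale, each half of the support of $\psi_{s,j}$ consists of $2^{\ell-1-m}$ whole bases. The two halves carry opposite signs, so $\Phi\psi_{s,j}=0$.

*(ii)* Take $d=\ell$ and $w=e$ in (3). By (1),

$$(\Phi\psi_{s,j})(x)=\begin{cases}2^{\ell/2}\,i^{\,xP_{s,j}x^\top+2a_{s,j}u^\top}&v=e,\\0&v\ne e.\end{cases} \tag{4}$$

Hence $\Phi\psi_{s,j_1}=i^{2\sigma}\Phi\psi_{s,j_2}$ if and only if the exponents in (4) for $j_1$ and $j_2$ differ by $2\sigma$ modulo 4 at every $x=(u,e)$. This is condition (2). □

## Appendix B: Real-Valued Versions of the DGF

Two real-valued frames are considered in [1]. The first uses only matrices $P$ with zero diagonal, so it is a special case of Section II-A.

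The second, $\Phi^G$, replaces each entry of $\Phi$ by its image under the Gray map

$$1\mapsto(1,1),\qquad i\mapsto(1,-1),\qquad -1\mapsto(-1,-1),\qquad -i\mapsto(-1,1),$$

which doubles the number of rows.

**Corollary 3.** *The matrices $\Phi$ and $\Phi^G$ have the same real null vectors. In particular, Theorem 1 and Corollary 2 hold for $\Phi^G$.*

*Proof.* The Gray map is the restriction of the invertible real-linear map $g(z)=(\operatorname{Re}z+\operatorname{Im}z,\ \operatorname{Re}z-\operatorname{Im}z)$. For real $f$, the vector $\Phi^Gf$ is therefore obtained by applying $g$ to each entry of $\Phi f$. □

The corresponding statement [1, Corollary 2] is printed with the roles of the sum and the difference exchanged. Corollary 3 shows that the signs must be those of Theorem 1.
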